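# Low-dimensional adaptation beyond Gaussian noise: Convergence of flow matching in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data of intrinsic dimension $k$, the DDIM sampler reaches total variation error $\varepsilon$ in $\widetilde O(k/\varepsilon)$ steps, whatever the ambient dimension $d$. DDIM is Euler's method for flow matching from a Gaussian source, and the known proofs rest on Gaussian identities. We show that adaptation extends far beyond this case, and we identify where it stops. For every sub-Gaussian source with a Lipschitz score, $\widetilde O(\kappa k/\varepsilon)$ Euler steps suffice, where $\kappa$ is a condition number of the source. The sensitivity to estimation error is also free of $d$. A second bound needs neither light tails nor independence between noise and data, and gives $\widetilde O(k/\varepsilon)$ steps for the multivariate Student source. In contrast, a source with independent Student coordinates needs $d^{\Omega(1)}$ steps on every time grid, for a target with $k\approx\log d$. Among regular sources with i.i.d. coordinates, adaptation holds exactly when the tails are at least stretched-exponential.

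## 1 Introduction

### 1.1 Flow matching and DDIM

Flow matching (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023) joins a data point $X\sim p_{\mathsf{data}}$ in $\mathbb R^d$ to a noise vector $Z$ by the line $X_t=tX+(1-t)Z$. It learns the velocity $\mathbb E[X-Z\mid X_t]$ and integrates it by Euler's method.

The law of $Z$, called the *source*, is a design choice, and so is its coupling with $X$. An independent Gaussian source gives DDIM (Song et al., 2021). Student sources underlie PFGM++ (Xu et al., 2023) and heavy-tailed diffusion models (Pandey et al., 2025).

### 1.2 Is adaptation a Gaussian phenomenon?

Liang, Huang and Chen (2025) proved that $T$ steps of DDIM have total variation (TV) error $O(k\log^3T/T)$ on any polynomially bounded target of intrinsic dimension $k$. Their argument uses two Gaussian facts.

- Tweedie's formula makes the Jacobian of the denoiser positive semidefinite, so each step with the exact denoiser is injective.
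- Stochastic localization makes the squared norms of these Jacobians telescope, which yields $k$ rather than $k^2$.

For other sources the Jacobian need not be symmetric, and a step may fold space onto itself. The localization identity is also unavailable.

Zhou et al. (2026) recently proved TV guarantees for general targets, from sources with a Lipschitz score and a finite second moment. To our knowledge, no TV iteration bound governed by the intrinsic dimension was known for non-Gaussian sources.

### 1.3 This paper

**Overview of the results.** The table omits logarithmic factors and assumes exact denoisers. The Student sources have $\nu>2$ degrees of freedom.

| Result | Source | Coupling | Euler steps |
|---|---|---|---|
| Liang et al. (2025) | Gaussian | independent | $k/\varepsilon$ |
| Theorem 1 | sub-Gaussian, Lipschitz score | independent | $\kappa k/\varepsilon$ |
| Theorem 1 | log-concave, Lipschitz score | independent | $\kappa k^2/\varepsilon$ |
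| Corollary 1 | sub-Gaussian, Lipschitz conditional score | may be dependent | $\kappa k/\varepsilon$ |
| Corollary 1 | multivariate Student | independent | $k/\varepsilon$ |
| Theorem 3 | i.i.d. Student coordinates | independent | at least $d^{c(\nu)}$, with $k\approx\log d$ |

The last two sources have the same coordinate marginals and the same covariance, yet their step counts are exponentially separated.

The upper bounds rest on two ideas. First, a second difference of the entropy along the interpolation replaces stochastic localization. Second, an exact step moves along one posterior sample, while an Euler step moves along the average of infinitely many. Comparing $n$ samples with $2n$ samples controls the error without any injectivity.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Unless stated otherwise, $\lesssim$ hides a universal constant. The TV distance between random vectors means the distance between their laws.

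## 2 Preliminaries

**The sampler.** Put $s=t/(1-t)$ and divide $X_t$ by $1-t$. This gives
$$Y_s=Z+sX,\qquad \mu_s(y)=\mathbb E[X\mid Y_s=y].$$
We write $p_s$ for the density of $Y_s$. On a grid $0\le s_0<\dots<s_T=b$ with $h_i=s_{i+1}-s_i$, Euler's method becomes
$$\widehat Y_0\sim\mathrm{law}(Z),\qquad \widehat Y_{i+1}=\widehat Y_i+h_i\,\widehat\mu_i(\widehat Y_i),\tag{1}$$
where $\widehat\mu_i$ estimates $\mu_{s_i}$. Indeed, the Euler step $x'=x+(t'-t)(\mu-x)/(1-t)$ is equivalent to
$$\frac{x'}{1-t'}=\frac{x}{1-t}+(s'-s)\mu .$$
For Gaussian $Z$ and $s=\sqrt{\bar\alpha/(1-\bar\alpha)}$, (1) is DDIM with its original coefficients. The aim is to match $Y_b$, or equivalently the early-stopped data $X+Z/b$.

**Posterior replicas.** Fix $s$ and let $X_1=X$. Let $X_2,X_3,\dots$ be further posterior samples, so that all the $X_j$ are i.i.d. given $Y_s$. Put $Z_j=Y_s-sX_j$. Each pair $(X_j,Z_j)$ has the law of $(X,Z)$.

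## 3 Main results

### 3.1 Assumptions

Our assumption on the data is that of Liang et al. (2025), up to constants.

**Assumption 1 (intrinsic dimension).** We have $|X|\le R$. For some $k\ge1$ and every $0<\epsilon\le R$, the support of $X$ can be covered by at most $(eR/\epsilon)^k$ balls of radius $\epsilon$.

**Assumption 2 (smooth source).** Given $X=x$, the vector $Z$ has density $e^{-V_x}$, where $V_x\in C^2$ and $\|\nabla^2V_x\|\le L$. When $Z$ is independent of $X$, we write $V_x=V$.

No convexity is assumed. We measure the tails of the source by
$$\omega(q)=\sup_{|u|=1}\|\langle u,Z-\mathbb EZ\rangle\|_q .$$
For the upper bounds, fix $T\ge3$ and $b\ge1/(R\sqrt L)$, and set
$$a=\frac1{TR\sqrt L},\qquad \Lambda=\log\frac ba,\qquad \Lambda_d=\Lambda+\log d .$$
If $bR\sqrt L$ is polynomial in $T$, then $\Lambda\asymp\log T$.

### 3.2 Guarantees for light-tailed sources

Let $\xi_i=\widehat\mu_i-\mu_{s_i}$, so that $s_i\xi_i$ is, up to sign, the error in predicting the noise. Define
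$$\varepsilon_{\mathsf{den}}=\frac1T\sum_{i<T}s_i\big(L\,\mathbb E|\xi_i(Y_{s_i})|^2\big)^{1/2},\qquad 
\varepsilon_{\mathsf{Jac}}=\frac1T\sum_{i<T}s_i\big(\mathbb E\|\nabla\xi_i(Y_{s_i})\|_{\mathrm F}^2\big)^{1/2}.$$

**Assumption 3 (learned denoisers).** Each $\widehat\mu_i$ is $C^1$. For each $i$, either $y\mapsto y+h_i\widehat\mu_i(y)$ is injective or $h_i\xi_i$ is $\frac14$-Lipschitz.

The first alternative follows from the one-sided condition imposed by Liang et al. Exact denoisers always satisfy the second.

**Theorem 1.** *Let $Z$ be independent of $X$, and let Assumptions 1–3 hold. On the grid $s_i=a(b/a)^{i/T}$,*
$$\mathsf{TV}(\widehat Y_T,Y_b)\lesssim\frac{L\,\omega(4k\Lambda)^2\,\Lambda^2}{T}+\Lambda\,(\varepsilon_{\mathsf{den}}+\varepsilon_{\mathsf{Jac}}).$$

The proof is in Appendix B. The theorem has the following consequences.

- *Sub-Gaussian sources.* If $\omega(q)\le\sigma\sqrt q$ for all $q\ge2$, the first term is $O(\kappa k\Lambda^3/T)$ with $\kappa=L\sigma^2$. This is the Gaussian rate, including the power of the logarithm. The number $\kappa$ is free of $d$ for well-conditioned strongly log-concave sources, and for products of a fixed sub-Gaussian law with Lipschitz score, multimodal or not.
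- *Log-concave sources.* Borell's inequality $\omega(q)\lesssim q\,\omega(2)$ gives $O(\kappa k^2\Lambda^4/T)$, where now $\kappa=L\|\mathrm{Cov}(Z)\|$.
- *No ambient dimension.* The bound does not contain even $\log d$, and the sampler does not use $k$.
- *Estimation error.* The trace and Hessian errors that appear in the DDIM bound of Liang et al. are not needed.

### 3.3 Guarantees for heavy tails and dependent couplings

The next result depends on the global constant $L$ only through logarithms. Choose any measurable, positive semidefinite matrix function $A$ with
$$-A(x,z)\preceq\nabla^2V_x(z)\preceq A(x,z).$$
Define the curvature-weighted posterior variance
$$\mathcal A(s)=\mathbb E\big[(X_1-X_2)^\top A(X_1,Z_1)(X_1-X_2)\big].$$
For $A=LI$, this is $2L$ times the minimal mean squared denoising error.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with any coupling. Use exact denoisers on the grid $s_i=\min\{b,\,a(b/a)^{(i+U)/T}\}$, where $U$ is uniform on $[0,1]$. Then*
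$$\mathbb E_U\,\mathsf{TV}(\widehat Y_T,Y_b)\lesssim\frac{\Lambda\Lambda_d}{T}\Big(k\Lambda_d+\int_0^{2b}s\,\mathcal A(s)\,ds\Big).$$

**Corollary 1.** *The error in Theorem 2 is at most:*

*(a) $O(\kappa k\Lambda_d^4/T)$ for any coupling, if $\omega(q)\le\sigma\sqrt q$ for all $q\ge2$ and $\kappa=L\sigma^2$;*

*(b) $C_\nu k\Lambda_d^4/T$, if $Z$ is an independent multivariate Student vector with $\nu>2$ degrees of freedom.*

Both results are proved in Appendix C.

**Remark 1.** Suppose the sampler uses $\widehat\mu_i$ and adds independent $\mathcal N(0,\tau^2I)$ noise after each step. The bound of Theorem 2 then grows by at most
$$T\tau\sqrt{Ld}+\tau^{-1}\,\mathbb E\sum_ih_i|\xi_i(Y_{s_i})|.$$
Thus polynomially small regression error suffices, with no assumption on derivatives.

### 3.4 Do all smooth sources adapt?

They do not, even with exact denoisers and a grid tuned to the target.

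**Theorem 3.** *Let $f=e^{-v}$ be an even $C^1$ density on $\mathbb R$, nonincreasing on $[0,\infty)$, with $3\le tv'(t)\le t^{1/20}$ for all large $t$. Let $Z$ have i.i.d. coordinates with density $f$. Independently of $Z$, let*
$$X\sim\tfrac12\delta_0+\tfrac1{2d}\textstyle\sum_{j=1}^d\delta_{e_j},$$
*where $e_1,\dots,e_d$ is the standard basis. For large $d$, let $S$ be the largest solution of $\sqrt S f(S)=1/d$. Then, with exact denoisers, every grid with $b\ge S^2$ and $T\le S^{1/25}$ has*
$$\mathsf{TV}(\widehat Y_T,Y_b)\ge\tfrac12-o(1)\qquad(d\to\infty),$$
*uniformly over such grids.*

This target has $R=1$ and $k=\log(d+1)$. For Student coordinates with $\nu>2$, we have $S\asymp d^{1/(\nu+1/2)}$, so $d^{\Omega(1)}$ steps are necessary. By Corollary 1(b), the multivariate Student source handles the same target, with $b=S^2$, in $\mathrm{polylog}(d)$ steps. In particular, bounded $L$ and bounded covariance do not imply adaptation.

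Say that $f$ *adapts* if the source with i.i.d. coordinates of density $f$ has the following property. For all $d$, all $b,R\ge1$ and every target satisfying Assumption 1, some grid with $\mathrm{poly}(k,\log(2bR))$ steps gives TV error at most $1/3$ with exact denoisers.

**Corollary 2.** *Let $f=e^{-v}$ be even and unimodal, with $v\in C^2$ and $v''$ bounded. Suppose that, as $t\to\infty$, we have $tv'(t)\ge3$ and $tv'(t)=t^{\alpha+o(1)}$ for some $\alpha\ge0$. Then $f$ adapts if and only if $\alpha>0$.*

Both proofs are in Appendix D.

**Remark 2.** Some smoothness is necessary as well. Take $Z$ uniform on $[-1,1]$ and $X$ uniform on $\{\pm1\}$, and set $\mu_s=0$ outside the support of $p_s$. Every Euler step is a piecewise translation, so the output density takes values in $\{0,\frac12,1,\dots\}$. For $b\ge1$, the density $p_b$ equals $\frac14$ on a set of length 4. Hence the TV error is at least $\frac12$ on every finite grid.

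## 4 Related work

**Adaptation with Gaussian noise.** Li and Yan (2024) showed that DDPM adapts to unknown low-dimensional structure. Rates of order $k/T$ in TV for deterministic samplers are due to Liang et al. (2025) and Tang and Yan (2025). Roy et al. (2026) treat rectified flow, Cai et al. (2026) allow more general coefficients, and Aghapour and Bayraktar (2026) give rate–distortion bounds. Chen et al. (2026) obtain $\widetilde O(\sqrt k)$ queries with an adaptive predictor–corrector method, matching the lower bound of Xun and Price (2026). Our results concern the plain Euler sampler and do not improve that Gaussian query complexity.

**Non-Gaussian sources.** The closest work is Zhou et al. (2026). Our contribution relative to it is the dependence on intrinsic dimension, and we claim no improvement when $k\asymp d$. Theorem 3 shows that their two hypotheses on the source cannot by themselves give adaptation.

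**Techniques.** Step 2 of Appendix B follows the idea of Liang et al., in which a centered posterior term is discarded by convexity and a trace cancels against a log-determinant. Our entropy inequalities take the place of the Gaussian covariance identity of Eldan (2020), used for diffusion models by Benton et al. (2024). Posterior replicas, the least-squares bound, Bochner's identity and the sub-Gaussianity of a Lipschitz score are standard tools.

## 5 Discussion

Low-dimensional adaptation comes from straight paths together with a small curvature-weighted posterior variance. Gaussian noise is one of many sources that provide this, and independent heavy-tailed coordinates can destroy it.

Several questions remain. We do not know whether $k^2$ is necessary for log-concave sources, or whether the random offset and the $\log d$ factors in Theorem 2 can be removed. The accuracy required in Remark 1 depends on $d$. Theorem 3 covers only Euler's method, and its exponent is not optimized.

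## Appendix A Technical lemmas

Let Assumptions 1 and 2 hold. Fix $s$, and write $Y=Y_s$, $\mu=\mu_s$, $\Delta=X-\mu(Y)$ and $g=-\nabla V_X(Z)$. Define
$$\bar g=\mathbb E[g\mid Y],\quad \Sigma=\mathrm{Cov}(X\mid Y),\quad\Gamma=\mathrm{Cov}(g\mid Y),\quad J=\mathbb E[\Delta g^\top\mid Y],$$
$$\mathcal F(s)=\mathbb E\,\mathrm{tr}(\Sigma\Gamma),\qquad \psi(s)=\log p_s(Z+sX).$$
Subscripts refer to replicas, and $\mathbb E_j$ integrates over replica $j$ alone. Put $\theta_{jl}=\langle g_l,X_j-X_l\rangle$.

**Lemma 1.**

*(a) We have $\mathbb E[g\mid X]=0$, $\mathbb E[gg^\top\mid X]\preceq LI$ and $L\omega(2)^2\ge1$. Translating the conditional law of $Z$ by $w$ moves it by at most $\sqrt L|w|/2$ in TV.*

*(b) The functions $p_s$ and $\mu_s$ are $C^2$, with*
$$\nabla\mu_s=J,\qquad\nabla\log p_s=\bar g,\qquad \nabla^2\log p_s=\Gamma-\mathbb E[\nabla^2V_X(Z)\mid Y]\succeq-LI .$$

*(c) We have $\psi'=\mathbb E_2\theta_{12}$ and*
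$$\psi''=\mathrm{Var}_2(\theta_{12})-\mathbb E_2\big[(X_1-X_2)^\top\nabla^2V_{X_2}(Z_2)(X_1-X_2)\big].$$
*Both $\mathbb E|\psi'|$ and $\mathbb E|\psi''|$ are bounded uniformly in $s$.*

*(d) We can write $J=\Sigma^{1/2}O\Gamma^{1/2}$ with $\|O\|\le1$. The matrix $K=O\Gamma^{1/2}\Sigma^{1/2}$ has the same characteristic polynomial as $J$, and $\|K\|_{\mathrm F}^2\le\mathrm{tr}(\Sigma\Gamma)$.*

*Proof.* With $g=-\nabla V_x(z)$, Assumption 2 gives
$$e^{-V_x(z+w)}\ge e^{-V_x(z)}\,e^{\langle g,w\rangle-L|w|^2/2}.\tag{2}$$
Integrating over $z$ yields $\mathbb E[e^{\langle g,w\rangle}\mid X]\le e^{L|w|^2/2}$, which gives the two moment statements. The Cramér–Rao inequality then gives $L\omega(2)^2\ge1$. By (2), the KL divergence to a translate is at most $L|w|^2/2$, and Pinsker's inequality finishes (a).

Integrating (2) over $w$ gives $e^{-V_x(z)+|g|^2/(2L)}\le(L/2\pi)^{d/2}$. Hence $e^{-V_x}$ and its first two derivatives are bounded uniformly in $x$ and $z$. We may therefore differentiate twice under the integrals defining $p_s$ and $\mu_s$, and under
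$$p_s(Z+sX)=\int e^{-V_x(Z+s(X-x))}\,p_{\mathsf{data}}(dx).$$
This proves (b) and (c), where integrability follows from $|X|\le R$ and $\mathbb E|g|^2\le Ld$. Part (d) is the usual factorization of an off-diagonal block of a positive semidefinite matrix. ∎

Let $\Phi_i(y)=y+h_i\widehat\mu_i(y)$. Lemma 1(a), the triangle inequality and data processing give
$$\mathsf{TV}(\widehat Y_T,Y_b)\le\tfrac12s_0R\sqrt L+\sum_{i<T}\mathsf{TV}\big(\Phi_i(Y_{s_i}),Y_{s_{i+1}}\big).\tag{3}$$

For the next lemma, translate $Z$ so that $\mathbb EZ=0$; this translates all iterates and all $Y_s$ by the same vector. Take a net of the support at scale $1/(b\sqrt L)$, of size $N\le e^{k\Lambda}$. Let $M(z)$ be the maximum of $|\langle u,z\rangle|$ over normalized differences $u$ of net points, with $M=0$ if $N=1$. Let $\widehat x(y)$ be a net point $c$ minimizing $|y-sc|$.

**Lemma 2.** *For $0<s\le2b$, the map $\widehat x$ is monotone, and*
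$$s|X-\widehat x(Y)|\le2M(Z)+6/\sqrt L.$$
*For $q=4k\Lambda$, the left side has $L^q$ norm at most $10\,\omega(q)$.*

*Proof.* Adding the optimality inequalities at $y$ and $y'$ gives $\langle\widehat x(y)-\widehat x(y'),y-y'\rangle\ge0$.

Let $\bar X$ be a net point nearest to $X$. Expanding $|Y-s\widehat x|^2\le|Y-s\bar X|^2$ gives
$$s|\widehat x-\bar X|\le2M(Z)+2s|X-\bar X|.$$
Since $s|X-\bar X|\le2/\sqrt L$, the pointwise bound follows. Finally, $\|M(Z)\|_q\le N^{2/q}\omega(q)\le\sqrt e\,\omega(q)$ and $1/\sqrt L\le\omega(q)$. ∎

## Appendix B Analysis for light tails (proof of Theorem 1)

**Preparation.** Set
$$q=4k\Lambda,\qquad r=10\,\omega(q),\qquad Q=Lr^2,\qquad\delta=e^{\Lambda/T}-1.$$
Then $h_i=\delta s_i$, $Q\ge100$, $q\ge4$ and $e^{-q}\le T^{-4}$. We may assume $Q\Lambda^2/T\le1/200$, since otherwise the claim is trivial. It follows that $\delta\le2\Lambda/T$ and $\delta Q\le1/100$.

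Because $V$ does not depend on $x$, we have $|g_1-g_2|\le Ls|X_1-X_2|$. With Lemma 2, this gives
$$\sqrt{\mathrm{tr}\,\Sigma\ \mathrm{tr}\,\Gamma}\le Ls\,\mathrm{tr}\,\Sigma,\qquad Ls^2\,\mathbb E\,\mathrm{tr}\,\Sigma\le Q.\tag{4}$$
By Cauchy–Schwarz, $\sqrt{\mathrm{tr}\,\Sigma\ \mathrm{tr}\,\Gamma}$ bounds each of $|\mathrm{tr}J|$, $\|J\|_{\mathrm F}$ and $\|K\|_{\mathrm F}$.

Fix a step and drop its index. Define
$$\mathcal G=\Big\{y:\ s^2\,\mathbb E\big[|X-\widehat x(y)|^2\mid Y=y\big]\le9r^2,\quad h\|\nabla\xi(y)\|_{\mathrm F}\le\tfrac14\Big\}.$$
Lemma 2, conditional Jensen and Markov's inequality give
$$\mathbb P(Y\notin\mathcal G)\le T^{-4}+4h\,\mathbb E\|\nabla\xi(Y)\|_{\mathrm F}.$$
On $\mathcal G$, we have $s^2\mathrm{tr}\,\Sigma\le9r^2$ and $s|\mu-\widehat x|\le3r$.

**Step 1: the map $\Phi$ is injective on $\mathcal G$.** We first prove a two-point estimate. Let $\pi,\pi'$ be the posterior densities at $y,y'$ with respect to $p_{\mathsf{data}}$. Put $u=y-y'$ and $m=\mu(y)-\mu(y')$. Then
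$$m=\frac12\iint(x-x')\big[\pi(x)\pi'(x')-\pi(x')\pi'(x)\big]\,dp_{\mathsf{data}}^{\otimes2}.$$
The logarithm of the ratio of the two products is a mixed second difference of $V$. Its absolute value is therefore at most $Ls|x-x'||u|$. The inequality $|c-c'|\le\frac12(c+c')|\log(c/c')|$ now gives
$$|m|\le\tfrac12Ls|u|\big(\mathrm{tr}\,\Sigma(y)+\mathrm{tr}\,\Sigma(y')+|m|^2\big).\tag{5}$$

By Assumption 3, we may suppose that $h\xi$ is $\frac14$-Lipschitz. Let $y,y'\in\mathcal G$ satisfy $\Phi(y)=\Phi(y')$. Then $|u+hm|\le|u|/4$. Together with the monotonicity of $\widehat x$, this yields
$$\tfrac34|u|^2\le-h\langle m,u\rangle\le6\delta r|u|.$$
Thus $|u|\le8\delta r$ and $s|m|\le5|u|/(4\delta)\le10r$. Substituting into (5) gives
$$\tfrac34|u|\le h|m|\le59\,\delta Q\,|u|\le0.59\,|u|.$$
Hence $u=0$.

**Step 2: the error of one step.** By (2) and Jensen's inequality,
$$\begin{aligned}\log\frac{p_{s+h}(\Phi(y))}{p_s(y)}&=\log\mathbb E\big[e^{V(Z)-V(Z+h(\xi-\Delta))}\mid Y=y\big]\\&\ge h\langle\bar g,\xi\rangle-h\,\mathrm{tr}J-\tfrac12Lh^2\big(\mathrm{tr}\,\Sigma+|\xi|^2\big).\end{aligned}\tag{6}$$

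The power series of the logarithm shows that $\log\det(I+B)\ge\mathrm{tr}B-\|B\|_{\mathrm F}^2$ whenever $\|B\|_{\mathrm F}\le\frac12$. On $\mathcal G$, (4) bounds $h\|J\|_{\mathrm F}$ and $h\|K\|_{\mathrm F}$ by $\frac1{10}$. We factor
$$\det\nabla\Phi=\det(I+hK)\,\det(I+B),\qquad B=h(I+hJ)^{-1}\nabla\xi .$$
Here $\|B\|_{\mathrm F}\le\frac{10}9h\|\nabla\xi\|_{\mathrm F}$ and $|\mathrm{tr}B-h\,\mathrm{div}\,\xi|\le\frac19h\|\nabla\xi\|_{\mathrm F}$. Therefore, on $\mathcal G$,
$$\log\det\nabla\Phi\ge h\,\mathrm{tr}J-h^2\,\mathrm{tr}(\Sigma\Gamma)+h\,\mathrm{div}\,\xi-h\|\nabla\xi\|_{\mathrm F}.\tag{7}$$

The terms $h\,\mathrm{tr}J$ in (6) and (7) cancel. So $p_{s+h}(\Phi)\det\nabla\Phi\ge p_se^{-W}$ on $\mathcal G$, where
$$W=\tfrac12Lh^2\big(\mathrm{tr}\,\Sigma+|\xi|^2\big)+h^2\,\mathrm{tr}(\Sigma\Gamma)+h\|\nabla\xi\|_{\mathrm F}+h\big|\mathrm{div}\,\xi+\langle\bar g,\xi\rangle\big|.$$
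By Step 1 and the area formula, every Borel set $E$ satisfies
$$\mathbb P(Y_{s+h}\in E)\ge\int_{\mathcal G\cap\Phi^{-1}(E)}p_s\,e^{-W}.$$
Hence the one-step error is at most $\mathbb P(Y\notin\mathcal G)+\mathbb E\min\{W,1\}$.

For smooth, compactly supported $\xi$, two integrations by parts give Bochner's identity. With Lemma 1(b), it yields
$$\mathbb E\big(\mathrm{div}\,\xi+\langle\bar g,\xi\rangle\big)^2=\mathbb E\,\mathrm{tr}\big((\nabla\xi)^2\big)-\mathbb E\big[\xi^\top(\nabla^2\log p_s)\xi\big]\le\mathbb E\|\nabla\xi\|_{\mathrm F}^2+L\,\mathbb E|\xi|^2.$$
The inequality extends to $C^1$ fields by mollification, cutoffs and Fatou's lemma. Using also $\min\{\frac12Lh^2|\xi|^2,1\}\le h\sqrt L|\xi|$, we obtain
$$\mathsf{TV}(\Phi(Y),Y_{s+h})\lesssim\delta^2Q+h^2\mathcal F(s)+T^{-4}+h\big(L\,\mathbb E|\xi|^2\big)^{1/2}+h\big(\mathbb E\|\nabla\xi\|_{\mathrm F}^2\big)^{1/2}.\tag{8}$$

**Step 3: second differences of entropy control $\mathcal F$.** Let $\mathcal H(s)=\mathbb E[\psi(0)-\psi(s)]$, which is finite by Lemma 1(c). For any real $t$, (2) gives
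$$\mathcal H(s)-\mathcal H(s+t)=\mathbb E\log\frac{p_{s+t}(Y+tX_1)}{p_s(Y)}\ge\mathbb E\log\mathbb E_2\,e^{t\theta_{12}-Lt^2|X_1-X_2|^2/2}.\tag{9}$$
We have $\mathbb E[\theta_{12}\mid Y]=-\mathrm{tr}J$. So Jensen's inequality and (4) show that $\mathcal H(s+t)-\mathcal H(s)\le2\delta Q$ whenever $|t|\le\delta s$.

Put $s_{-1}=a/(1+\delta)$ and $H_i=\mathcal H(s_{i+1})-\mathcal H(s_i)$. Applying the last bound from both ends of a step gives $|H_i|\le2\delta Q$. Hence
$$D_i:=H_{i-1}-\frac{H_i}{1+\delta}\qquad\text{satisfies}\qquad\sum_{i=0}^{T-1}D_i\le2\delta Q\,(2+T\delta).\tag{10}$$

Now fix $s=s_i$. Put $h'=h/(1+\delta)=s_i-s_{i-1}$ and $\beta_j=\frac12Lh^2|X_1-X_j|^2$. Apply (9) with $t=-h'$ and with $t=h$. In the second case, use $(\mathbb E_2F)^{1/(1+\delta)}\ge\mathbb E_2F^{1/(1+\delta)}$ for $F\ge0$. This gives
$$\begin{aligned}D_i&\ge\mathbb E\log\mathbb E_{2,3}\,e^{h'(\theta_{12}-\theta_{13})-\beta_2-\beta_3}\\&=\mathbb E\log\mathbb E_{2,3}\big[\cosh\big(h'(\theta_{12}-\theta_{13})\big)\,e^{-\beta_2-\beta_3}\big]\\&\ge\mathbb E\log\cosh\big(h'(\theta_{12}-\theta_{13})\big)-2\delta^2Q.\end{aligned}$$
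The equality comes from exchanging replicas 2 and 3. The last line uses Jensen's inequality and (4).

Introduce a fourth replica, and set
$$\zeta=\tfrac{h'}2\big[(\theta_{12}-\theta_{13})-(\theta_{42}-\theta_{43})\big]=\tfrac{h'}2\langle g_2-g_3,X_1-X_4\rangle.$$
This variable has three properties.

- Since $\log\cosh$ is even and convex, $\mathbb E\log\cosh\zeta\le D_i+2\delta^2Q$.
- By conditional independence, $\mathbb E\zeta^2=h'^2\mathcal F(s)$.
- By Lemma 2 and Cauchy–Schwarz, $\|\zeta\|_{q/2}\le\frac12\delta L(2r)^2\le e^{-2}$.

Considering $|\zeta|\le1$ and $|\zeta|>1$ separately gives $\zeta^2\le3\log\cosh\zeta+|\zeta|^{q/2}$. Therefore
$$h'^2\mathcal F(s_i)\le3D_i+6\delta^2Q+T^{-4}.$$

**Step 4: summation.** By (10), and since $h\le2h'$,
$$\sum_ih_i^2\mathcal F(s_i)\lesssim\delta Q(1+T\delta)+T^{-3}\lesssim\frac{Q\Lambda^2}T.$$
The estimation terms in (8) sum to $\delta T(\varepsilon_{\mathsf{den}}+\varepsilon_{\mathsf{Jac}})$, and $\delta T\le2\Lambda$. The first term of (3) equals $1/(2T)$. Substituting into (3) proves the theorem. ∎

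## Appendix C Analysis for general sources (proof of Theorem 2)

**Preparation.** Multiplying $X$ and $Z$ by $\sqrt L$, we may assume $L=1$. We may also assume $\Lambda\le T$. Let $P=e^{\Lambda_d}$, which is at least $T$, $d$ and $bR$.

Fix $s$ and $0<h\le b$, and let $\Phi(y)=y+h\mu(y)$. Steps 1 and 2 will show that
$$\mathsf{TV}(\Phi(Y),Y_{s+h})\lesssim h^2\big(\mathcal A(s)+\mathcal F(s)\big)\Lambda_d+P^{-2}.\tag{11}$$
Write $\bar X_n=\frac1n\sum_{j\le n}X_j$, and let $q_n$ be the law of $Y+h\bar X_n$. Then $q_1$ is the law of $Y_{s+h}$. Let $q_\infty$ be the law of $\Phi(Y)$.

**Step 1: doubling the number of replicas.** With respect to $dy\otimes p_{\mathsf{data}}^{\otimes2n}$, the vector $(Y,X_1,\dots,X_{2n})$ has density
$$\rho(y)=p_s(y)^{1-2n}\prod_{j=1}^{2n}e^{-V_{x_j}(y-sx_j)}.$$
Put $D=\bar X_n-\bar X_{2n}$. By exchangeability, both $Y+h\bar X_{2n}+hD$ and $Y+h\bar X_{2n}-hD$ have law $q_n$. For fixed $x_1,\dots,x_{2n}$, these maps are translations of $y$. Consequently
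$$\|q_n-q_{2n}\|_{L^1}\le\frac12\iint\big|\rho(y+hD)+\rho(y-hD)-2\rho(y)\big|\le\frac{h^2}2\iint|\partial_D^2\rho|.$$

Since $\mathbb E|g|^2<\infty$, both $\partial_D\rho$ and $\partial_D^2\rho$ are integrable. So $\partial_D^2\rho$ integrates to zero in $y$, and its $L^1$ norm is twice that of its negative part. Moreover $\partial_D^2\rho\ge\rho\,\partial_D^2\log\rho$.

Write $A_j=A(X_j,Z_j)$ and $\bar A=\mathbb E[A_1\mid Y]$. Lemma 1(b) gives
$$-\nabla^2\log\rho\preceq\sum_{j\le2n}A_j+2n(\Gamma+\bar A),$$
and the right side is positive semidefinite. Given $Y$, the vector $D=\frac1{2n}\sum_j\pm\Delta_j$ is a sum of independent centered terms. Hence $\mathbb E[DD^\top\mid Y]=\Sigma/(2n)$ and
$$\mathbb E\Big[D^\top\sum_jA_jD\,\Big|\,Y\Big]\le\mathbb E[\Delta_1^\top A_1\Delta_1\mid Y]+\mathrm{tr}(\bar A\Sigma).$$
The right side has expectation $\mathcal A(s)$. We conclude that, for every $n$,
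$$\mathsf{TV}(q_n,q_{2n})\le\tfrac12h^2\big(2\mathcal A(s)+\mathcal F(s)\big).\tag{12}$$

**Step 2: passing to infinitely many replicas.** We first show that most of $q_\infty$ is insensitive to tiny translations. Let $B=\nabla\Phi=I+hJ$, with smallest singular value $\varsigma$. Define
$$\epsilon=P^{-4},\qquad\chi=\min\{1,(\varsigma/\epsilon-1)_+\}.$$

If $h^2\mathrm{tr}(\Sigma\Gamma)\le\frac14$, then Lemma 1(d) gives
$$B^{-1}=I-h\Sigma^{1/2}(I+hK)^{-1}O\Gamma^{1/2},\qquad\|B^{-1}\|\le1+2hR\sqrt{\mathrm{tr}\,\Gamma}.$$
Since $\mathbb E\,\mathrm{tr}\,\Gamma\le d$, two applications of Markov's inequality show that
$$\mathbb E[1-\chi(Y)]\lesssim h^2\mathcal F(s)+P^{-2}.$$

For a unit vector $u$, differentiation gives
$$\partial_uJ=\mathbb E\big[\Delta\,u^\top\big((g-\bar g)(g-\bar g)^\top-\nabla^2V_X(Z)\big)\mid Y\big].$$
Thus $\|\partial_uB\|\le2hR(\mathrm{tr}\,\Gamma+1)$. For a unit vector $w$, the field $F=\chi p_sB^{-1}w$, extended by zero, is locally Lipschitz. It satisfies
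$$\int|\mathrm{div}F|\le\epsilon^{-1}\mathbb E|\bar g|+4d\epsilon^{-2}hR\,\mathbb E(\mathrm{tr}\,\Gamma+1)\lesssim P^{11}.$$

Let $\varphi\in C_c^1$. The function $\varphi\circ\Phi$ has compact support because $\mu$ is bounded. Therefore
$$\Big|\int\chi p_s\,(\partial_w\varphi)\circ\Phi\Big|=\Big|\int\langle F,\nabla(\varphi\circ\Phi)\rangle\Big|\lesssim P^{11}\|\varphi\|_\infty.$$
So translating the image of $\chi p_s$ under $\Phi$ by a vector $z$ changes it by $O(P^{11}|z|)$ in total variation.

Take $\gamma=\mathcal N(0,\tau^2I)$ with $\tau=P^{-14}$. The preceding estimates give
$$\mathsf{TV}(q_\infty,q_\infty*\gamma)\lesssim h^2\mathcal F(s)+P^{-2}.$$
Let $n$ be a power of two in $[P^{34},2P^{34}]$. The translation bound of Lemma 1(a), applied to $\gamma$ and to the source, gives
$$\mathsf{TV}(q_\infty*\gamma,q_n*\gamma)\le\frac{h\,\mathbb E|\bar X_n-\mu(Y)|}{2\tau}\le\frac{hR}{\tau\sqrt n}\le P^{-2},$$
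$$\mathsf{TV}(q_1*\gamma,q_1)\le\tau\sqrt d\le P^{-2}.$$
Finally, $\mathsf{TV}(q_n*\gamma,q_1*\gamma)\le\mathsf{TV}(q_n,q_1)$, which is bounded by $\log_2n\lesssim\Lambda_d$ applications of (12). These four bounds prove (11).

**Step 3: integrating $\mathcal F$.** We have $\theta_{12}=\langle g_2,\Delta_1\rangle-\langle g_2,\Delta_2\rangle$. Since $\Delta_1$ is centered given $Y$,
$$\mathbb E_1\mathrm{Var}_2(\theta_{12})=\mathrm{tr}(\Sigma\Gamma)+\mathrm{Var}_2\langle g_2,\Delta_2\rangle.$$
By Lemma 1(c), it follows that $\mathbb E\psi''\ge\mathcal F-\mathcal A$. Integrating against $\min\{s,2b-s\}$ on $[0,2b]$ gives
$$\int_0^bs\,\mathcal F(s)\,ds\le\int_0^{2b}s\,\mathcal A(s)\,ds+\mathbb E[\psi(0)+\psi(2b)-2\psi(b)].\tag{13}$$

Take a net of the support at scale $1/(b\sqrt d)$, of size $N'\le e^{k\Lambda_d}$. For $s\in\{0,2b\}$, let $\widetilde p(y)$ be the average of $p_s(y-(b-s)c)$ over net points $c$. Keeping only the point nearest to $X$ and using Lemma 1(b), we get
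$$\log\widetilde p(Y_b)\ge\psi(s)-\log N'-\frac{|\nabla\log p_s(Y_s)|}{\sqrt d}-\frac12.$$
Since $\widetilde p$ is a probability density, $\mathbb E\log(\widetilde p/p_b)(Y_b)\le0$. Also $\mathbb E|\nabla\log p_s(Y_s)|\le\sqrt d$. Hence $\mathbb E[\psi(s)-\psi(b)]\le k\Lambda_d+\frac32$, and the last term of (13) is at most $2k\Lambda_d+3$.

**Step 4: summation.** For $i<T$, the variables $\log s_i$ are uniform on consecutive intervals of length $\Lambda/T$ that tile $[\log a,\log b]$. Also $h_i\le2\Lambda s_i/T$. So for every measurable $\phi\ge0$,
$$\mathbb E_U\sum_{i<T}h_i^2\phi(s_i)\le\frac{4\Lambda}T\int_a^bs\,\phi(s)\,ds.$$
Take $\phi=\mathcal A+\mathcal F$, and combine (3), (11) and (13). The remaining terms are $O(1/T)$, because $s_0\le3a$ and $P\ge T$. ∎

**Proof of Remark 1.** Apply (3) to the noisy steps. Under the added noise, replacing $\widehat\mu_i$ by $\mu_{s_i}$ costs at most $h_i\mathbb E|\xi_i(Y_{s_i})|/(2\tau)$. Convolution does not increase the distance in (11). Removing the noise from $Y_{s_{i+1}}$ costs at most $\tau\sqrt{Ld}/2$, by Lemma 1(a). ∎

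**Proof of Corollary 1.** In both cases we choose $A\preceq LI$, so $\mathcal A\le4LR^2$. Splitting the integral at $a$ gives
$$\int_0^{2b}s\,\mathcal A(s)\,ds\le2+(\Lambda+1)\sup_{s\le2b}s^2\mathcal A(s).$$

(a) With $A=LI$, Lemma 2 gives $s^2\mathcal A(s)\le400L\,\omega(4k\Lambda)^2\lesssim\kappa k\Lambda$.

(b) Write $Z=G/\sqrt W$, with $G\sim\mathcal N(0,I)$ and $W\sim\chi^2_\nu/\nu$ independent. Then
$$\nabla^2V(z)=\eta(z)\Big(I-\frac{2zz^\top}{\nu+|z|^2}\Big),\qquad\eta(z)=\frac{\nu+d}{\nu+|z|^2}=\mathbb E[W\mid Z=z].$$
So we can take $A=\eta I$ and $L=1+d/\nu$.

Let $m=1+\nu/2$, which lies in $(2,\nu)$. By the Gaussian maximal inequality,
$$\|M(Z)\|_m=\|W^{-1/2}\|_m\|M(G)\|_m\le C_\nu\sqrt{k\Lambda}.$$
Hölder's inequality, conditional Jensen and Lemma 2 now give
$$s^2\mathcal A(s)\le\|W\|_{m/(m-2)}\,\big\|s|X_1-X_2|\big\|_m^2\le C'_\nu\,k\Lambda.\qquad∎$$

## Appendix D Proof of the lower bound in Theorem 3

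A coordinate of the sample moves appreciably only while it is close to $s$. We show that some long step leaves any such coordinate behind, and that no other coordinate replaces it. In this appendix, constants depend on $f$,and $S$ is large.

**Preparation.** Put $\lambda(z)=d\cdot f(z)$, so that $\lambda(S)=S^{-1/2}$. The bounds on $v'$ give $f(t)\lesssim t^{-3}$ for $t>0$. For $z\ge S$, they also give
$$\lambda(z)\le S^{5/2}z^{-3}\le z^{-1/2},\qquad\lambda(y)\asymp\lambda(z)\ \text{ if }|y-z|\le z^{0.95}.\tag{14}$$
Since $f$ is even and unimodal, it follows that
$$\lambda(y)\gtrsim S^{-1/2}\quad\text{for all }|y|\le S+S^{0.95}.\tag{15}$$

Follow one coordinate $y_0=z,y_1,\dots$ of the iterates. By Bayes' formula, whatever the other coordinates do,
$$y_{i+1}=y_i+h_iw_i,\qquad0\le w_i\le\frac{r_i}{1+r_i},\qquad r_i=\frac{f(y_i-s_i)}{\lambda(y_i)}.\tag{16}$$
If $s_0>0$, prepend a step from $0$ with $w=0$. The grid then starts at $0$ and has at most $2S^{0.04}$ steps.

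By (16), $y_i$ never decreases, and the *lead* $y_i-s_i$ never increases. We show that, with probability $1-o(1)$, every coordinate ends with lead at most $-S^{0.4}$.

**Step 1: large initial coordinates avoid the grid.** For $z\ge S$, let $\ell(z)=z^{-0.1}/\lambda(z)$. By (14), $\ell(z)\ge S^{0.4}$. Call $z$ *regular* if
$$\lambda(z)\ge z^{-1.01}\qquad\text{and}\qquad|z-s_i|>2\ell(z)\ \text{ for all }i.$$
The first condition implies $\ell(z)\le z^{0.91}$. By (14), it also implies $z<S^2\le b$.

The expected number of initial coordinates in a set $E$ is $\int_E\lambda$. For points $z\ge S$ that fail the first condition, this is at most $\int_S^\infty z^{-1.01}dz=o(1)$.

Now consider points that pass the first condition and fail the second at a given $s_i$. By (14), they have $\lambda(z)\asymp\lambda(s_i)$ and lie within $O(S^{-0.1}/\lambda(s_i))$ of $s_i$. They therefore contribute $O(S^{-0.1})$, and the sum over the grid is $O(S^{-0.06})$.

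So, with probability $1-o(1)$, every initial coordinate that is at least $S$ is regular.

**Step 2: regular coordinates are left behind.** Let $z$ be regular, and put $\ell=\ell(z)$ and $\bar w=\ell/(2z)$. Suppose that $s_i<z$ and $y_i\le z+\bar ws_i$. Then $0\le y_i-z\le\ell/2$, and the lead exceeds $2\ell$. By (14) and (16),
$$w_i\lesssim\frac{\ell^{-3}}{\lambda(z)}=\frac\ell z\,z^{1.4}\lambda(z)^3\le\frac\ell z\,z^{-0.1}.$$
Thus $w_i\le\bar w$ and $y_{i+1}\le z+\bar ws_{i+1}$.

By induction, this bound holds at the first grid point $s_j>z$. Regularity gives $s_j>z+2\ell$, so
$$y_j-s_j\le z-(1-\bar w)(z+2\ell)\le-\ell\le-S^{0.4}.$$

**Step 3: a long step drops all other coordinates.** Let $z<S$, and now put $\bar w=S^{-0.65}$. Suppose that $y_i\le S+\bar ws_i$ and that the lead is at least $S^{0.4}$. Then $s_i\le S$ and $0<y_i\le S+S^{0.35}$. By (15) and (16), $w_i\lesssim S^{-1.2+0.5}$, so $w_i\le\bar w$. Since the lead never increases, induction gives
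$$y_i-s_i\ge S^{0.4}\quad\Longrightarrow\quad y_{i+1}\le S+\bar ws_{i+1}.\tag{17}$$

Some step $[s_i,s_{i+1}]$ covers a length of at least $S^{0.91}/4$ of the interval $[S,S+S^{0.95}/2]$. Consider the lead at the start of this step.

- If it is at least $S^{0.4}$, then (17) bounds the next lead by $S-(1-\bar w)(S+S^{0.91}/4)\le-S^{0.4}$.
- If its absolute value is below $S^{0.4}$, then $|y_i|\le S+S^{0.95}$. By (15), $r_i\lesssim S^{1/2}$, so $1-w_i\gtrsim S^{-1/2}$. The lead falls by $h_i(1-w_i)\gtrsim S^{0.41}$ and ends below $-S^{0.4}$.
- Otherwise, it is already at most $-S^{0.4}$.

**Step 4: conclusion.** With probability $1-o(1)$, no coordinate of $\widehat Y_T$ exceeds $b-S^{0.4}$. On the other hand, $X$ is a basis vector with probability $\frac12$. So $Y_b=Z+bX$ has a coordinate above $b-S^{0.4}$ with probability at least $\frac12-o(1)$. ∎

**Proof of Corollary 2.** Integrating $v'$ gives $v(t)=t^{\alpha+o(1)}$.

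Suppose $\alpha>0$. A single coordinate then has $L^q$ norm $O(q^{2/\alpha})$. By symmetry and the inequalities of Khintchine and Minkowski, $\omega(q)=O(q^{1/2+2/\alpha})$, uniformly in $d$. Theorem 1 with $L=\max\{1,\|v''\|_\infty\}$ shows that $f$ adapts.

Suppose $\alpha=0$. Then Theorem 3 applies, and we take $b=S^2$. Since $\log d\le v(S)=S^{o(1)}$, both $k$ and $\log(2bR)$ are $S^{o(1)}$. Error $1/3$ requires more than $S^{1/25}$ steps, so $f$ does not adapt. ∎

## References

- Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969.
- Albergo, M. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.
- Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
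- Cai, C., Jiao, Y. and Li, G. (2026). Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627.
- Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L. and Zhang, M. S. (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.
- Li, G. and Yan, Y. (2024). Adapting to unknown low-dimensional structures in score-based diffusion models. arXiv:2405.14861.
- Liang, J., Huang, Z. and Chen, Y. (2025). Low-dimensional adaptation of diffusion models: Convergence in total variation. *COLT*; revised July 2026.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M. and Le, M. (2023). Flow matching for generative modeling. *ICLR*.
- Liu, X., Gong, C. and Liu, Q. (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*.
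- Pandey, K. et al. (2025). Heavy-tailed diffusion models. *ICLR*.
- Roy, S., Rinaldo, A. and Sarkar, P. (2026). Low-dimensional adaptation of rectified flow: A diffusion and stochastic localization perspective. arXiv:2601.15500.
- Song, J., Meng, C. and Ermon, S. (2021). Denoising diffusion implicit models. *ICLR*.
- Tang, J. and Yan, Y. (2025). Adaptivity and convergence of probability flow ODEs in diffusion generative models. arXiv preprint.
- Xu, Y., Liu, Z., Tian, Y., Tong, S., Tegmark, M. and Jaakkola, T. (2023). PFGM++: Unlocking the potential of physics-inspired generative models. *ICML*.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zhou, Y., Zheng, L., Chen, Y. and Li, G. (2026). Flow matching from non-Gaussian sources: A theory of efficient sampling. arXiv:2611.26407.
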